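\documentclass[11pt,reqno]{amsart}
\usepackage{microtype}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}

\def\R{\mathbf{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CT}{C_{\mathrm{T}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\numberwithin{equation}{section}

\begin{document}
\title[Shifts and R\'enyi Order]{Hypercontractivity of Shifted R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aggarwal \cite{Agg} disproves a conjecture of Altschuler and Chewi by using a sub-Gaussian Orlicz--Wasserstein shift to thin the tail of a Gaussian. We ask how large a shift is needed to turn an arbitrary R\'enyi bound of order $p$ into one of order $q>p$, independently of the dimension. For the reference measure $N(0,\sigma^2I_d)$ the threshold is exactly $\sigma\sqrt2\,(\sqrt{p'}-\sqrt{q'})$, where primes denote H\"older conjugates. For a general reference measure it is finite if and only if Talagrand's inequality holds, and it recovers the optimal Talagrand constant as $p\downarrow1$ and the optimal log-Sobolev constant as $q\downarrow p$.
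\end{abstract}

\maketitle

\section{Introduction}

In \cite{AC}, Altschuler and Chewi introduce R\'enyi divergences with sub-Gaussian shifts, and conjecture that the best shift between two isotropic Gaussians of equal covariance is a translation. Aggarwal \cite{Agg} confirms this at order $1$ and refutes it at higher orders, using a shift that lowers the variance. His counterexample has a further feature: it has a bounded density with respect to the reference measure, while the original Gaussian does not. So a shift can improve the \emph{order} of a R\'enyi bound, and not only its value. In this note we find the price of such an improvement. We first fix notation.

All measures are Borel probability measures on a Euclidean space. For $1<p\le\infty$ let $p'=p/(p-1)$, with $\infty'=1$. The R\'enyi divergence is
$$R_p(\mu\|\nu)=p'\log\norm{d\mu/d\nu}_{L^p(\nu)}$$
if $\mu\ll\nu$, and $+\infty$ otherwise; also $R_1=\KL$. With $\psi(t)=e^{t^2}-1$, the Orlicz--Wasserstein distance $W_\psi(\mu,\mu')$ is the infimum of those $w>0$ for which some coupling $(X,X')$ of $\mu$ and $\mu'$ satisfies
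\begin{equation}\label{eq:feasible}
\ee\exp\big(\norm{X-X'}^2/w^2\big)\le2.
\end{equation}
The set of couplings is weakly compact, so for $w>0$ such a coupling exists exactly when $W_\psi(\mu,\mu')\le w$. The \emph{shifted R\'enyi divergence} with budget $w$ is
$$R^{(w)}_q(\mu\|\nu)=\inf\{R_q(\mu'\|\nu):W_\psi(\mu,\mu')\le w\}.$$

\begin{question}
Let $\nu$ be a measure on $\R^d$ and let $1<p<q\le\infty$. Call $w>0$ \emph{admissible} if there is a constant $B<\infty$ such that
$$R^{(w)}_q(\mu\|\nu^{\otimes n})\le R_p(\mu\|\nu^{\otimes n})+B\qquad\text{for all }n\ge1\text{ and all }\mu\text{ on }\R^{dn}.$$
What is the infimum $w_\nu(p,q)\in[0,\infty]$ of the admissible budgets?
\end{question}

For example, when $p=2$ and $q=\infty$ we are asking whether every $\chi^2$-warm start lies within a dimension-free distance of a comparable $L^\infty$-warm start.

The answer involves two classical constants. Write $\Ent_\nu(g)=\int g\log g\,d\nu-\int g\,d\nu\,\log\int g\,d\nu$. The log-Sobolev constant $\CLS(\nu)$ and the Talagrand constant $\CT(\nu)$ are the least numbers in $[0,\infty]$ for which
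$$\Ent_\nu(f^2)\le2\CLS\int\norm{\nabla f}^2d\nu,\qquad W_2(Q,\nu)^2\le2\CT\KL(Q\|\nu).$$
Here $f$ ranges over the class $C_b^\infty$ of bounded smooth functions with bounded derivatives, and $Q$ over measures with $\KL(Q\|\nu)<\infty$. Throughout, we put
$$\delta=\sqrt{p'}-\sqrt{q'},\qquad s=w\sqrt{\log2}.$$
We prove that, with no assumption on $\nu$,
\begin{equation}\label{eq:main}
\sqrt{2\CT}\,\delta\ \le\ w_\nu(p,q)\ \le\ \min\Big\{\sqrt{2\CLS}\,\delta,\ \sqrt{2\CT\,(p'-q')}\Big\},
\end{equation}
and that for each fixed $p$ and each fixed $q$, respectively,
\begin{equation}\label{eq:limits}
\lim_{q\downarrow p}\frac{w_\nu(p,q)}{\delta}=\sqrt{2\CLS},\qquad\lim_{p\downarrow1}\frac{w_\nu(p,q)}{\delta}=\sqrt{2\CT}.
\end{equation}
This is Theorem~\ref{thm:main}. It gives $w_\nu(p,q)$ exactly whenever $\CT=\CLS$, as happens for Gaussians and for the uniform measure on a cube (see \cite[Example 4]{Yu}). When the constants differ, which is possible by \cite{CG}, the ratio $w_\nu(p,q)/\delta$ is not constant, and we determine it exactly only in the two limits.

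For $\nu=N(0,\sigma^2I_d)$ we also describe both sides of the threshold (Theorem~\ref{thm:gauss}). At or below it, $R_q^{(w)}$ can be infinite while $R_p$ is arbitrarily small. Above it, the worst value of $R_q^{(w)}$ subject to $R_p\le m^2/(2\sigma^2)$ is $(m-s+o(1))^2/(2\sigma^2)$ as $m\to\infty$. Thus the formula proved in \cite{Agg} for translates at order $1$ describes the worst case at all orders.

The closest earlier results are the following. The shift-reduction lemma of \cite{AC} makes the opposite trade, giving up R\'enyi order to remove a shift with the help of Gaussian noise. Nelson \cite{Nel} and Gross \cite{Gro} raise the order by running a diffusion, and the first limit in \eqref{eq:limits} is an analogue of Gross's equivalence, with budget in place of time. A diffusion run for a fixed time moves points by order $\sqrt d$, so it does not itself supply the coupling we need. Bobkov, Gentil and Ledoux \cite{BGL} prove hypercontractivity for quadratic infimum convolutions. Otto and Villani \cite{OV} trade $W_2$ distance for $\KL$ divergence and deduce $\CT\le\CLS$; by \eqref{eq:main}, the quantity $w_\nu(p,q)^2/(2\delta^2)$ lies between the two sides of their inequality. Finally, Gozlan \cite{Goz} identifies $\CT$ through dimension-free concentration.

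We collect the standard facts that we need. For the first lemma see \cite{vEH}; the displayed bound is H\"older's inequality. For the second see \cite{Gro,Tal} and \cite[Chapters 5 and 6]{Led}.

\begin{lemma}\label{lem:renyi}
For $q\in[1,\infty]$, the divergence $R_q(\mu\|\nu)$ is nondecreasing in $q$ and weakly lower semicontinuous in $\mu$. Its sublevel sets in $\mu$ are convex and weakly compact. If $q>1$ and $R_q(\mu\|\nu)\le a$, then every Borel set $A$ satisfies
\begin{equation}\label{eq:holder}
\mu(A)\le\big(e^a\nu(A)\big)^{1/q'}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:tensor}
For all $n$ we have $\CLS(\nu^{\otimes n})=\CLS(\nu)$ and $\CT(\nu^{\otimes n})=\CT(\nu)$. Both constants equal $\sigma^2$ for $N(0,\sigma^2I_d)$.
\end{lemma}

\section{The case of a large budget}

We prove the upper bounds in \eqref{eq:main} by reducing them to statements about the closed neighbourhoods $A_r=\{x:\dist(x,A)\le r\}$ of Borel sets $A$. Call a number $b$ \emph{allowed} if $b=1$ or $1<b<q'$. Allowed numbers come arbitrarily close to $q'$, and for each of them
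$$c(b,q):=q'\log\norm{b^{-1}v^{1/b-1}}_{L^q((0,1),dv)}$$
is finite. Note that $c(1,q)=0$.

The reduction rearranges Kantorovich potentials. The use of isoperimetry to compare an infimum convolution with that of a rearranged function appears in \cite{DMR}.

\begin{lemma}\label{lem:sets}
Let $a,a_1\ge0$, let $b$ be allowed, and let $\rho:(0,\infty)\to[0,\infty)$ be Borel. Suppose that for every $t>0$ and every Borel set $A$,
\begin{equation}\label{eq:growth}
\nu(A)\ge e^{-a-p't}\quad\Longrightarrow\quad\nu(A_{\rho(t)})\ge e^{-a_1-bt},
\end{equation}
and that
\begin{equation}\label{eq:cost}
\int_0^\infty e^{\rho(t)^2/w^2-t}\,dt\le2.
\end{equation}
Then $R_p(\mu\|\nu)\le a$ implies $R_q^{(w)}(\mu\|\nu)\le a_1+c(b,q)$.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{\mu':R_q(\mu'\|\nu)\le a_1+c(b,q)\}$, which is convex and weakly compact. Let $\mathcal D$ be the convex set of pairs $(f,g)$ of bounded continuous functions with
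$$f(x)-g(y)\le\exp\big(\norm{x-y}^2/w^2\big)\qquad\text{for all }x,y.$$
By Kantorovich duality \cite[Theorem 5.10]{Vil}, the minimum of the left side of \eqref{eq:feasible} over couplings of $\mu$ and $\mu'$ is the supremum over $\mathcal D$ of
$$L(\mu';f,g):=\int f\,d\mu-\int g\,d\mu'.$$
This expression is affine and continuous in $\mu'$ and in $(f,g)$, so Sion's theorem \cite{Sio} gives $\min_{\mathcal K}\sup_{\mathcal D}L=\sup_{\mathcal D}\min_{\mathcal K}L$. It therefore suffices to fix $(f,g)\in\mathcal D$ and find $\mu'\in\mathcal K$ with $L(\mu';f,g)\le2$.

For $u\in(0,1)$ let $f^*(u)=\sup\{z:\nu(f\ge z)\ge u\}$, so that
\begin{equation}\label{eq:quantile}
f^*(u)\ge z\quad\Longleftrightarrow\quad\nu(f\ge z)\ge u.
\end{equation}
Under Lebesgue measure, $f^*$ has the law that $f$ has under $\nu$. Define $g^*$ in the same way. Let $T$ be exponential with mean $1$, and put $U=e^{-a-p'T}$ and $V=e^{-a_1-bT}$.

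First, $\pp(U\le u)=\min\{1,(e^au)^{1/p'}\}$. By \eqref{eq:holder} and \eqref{eq:quantile},
$$\mu(f\ge z)\le\pp\big(U\le\nu(f\ge z)\big)=\pp(f^*(U)\ge z)\qquad\text{for all }z.$$
Hence $\int f\,d\mu\le\ee f^*(U)$.

Second, fix the value of $T$. The closed set $A=\{f\ge f^*(U)\}$ has $\nu(A)\ge U$, so $\nu(A_{\rho(T)})\ge V$ by \eqref{eq:growth}. On $A_{\rho(T)}$ we have $g\ge f^*(U)-e^{\rho(T)^2/w^2}$, and so
$$g^*(V)\ge f^*(U)-e^{\rho(T)^2/w^2}.$$
Taking expectations and using \eqref{eq:cost} gives $\ee f^*(U)\le\ee g^*(V)+2$.

Third, $V$ has density $k(v)=b^{-1}e^{a_1}(e^{a_1}v)^{1/b-1}\mathbf 1_{\{v<e^{-a_1}\}}$ on $(0,1)$, and $q'\log\norm{k}_{L^q}=a_1+c(b,q)$. Write the conditional expectation of $k$ given $g^*$, under Lebesgue measure, as $j\circ g^*$ with $j\ge0$ Borel. Set $\mu'=(j\circ g)\,\nu$. Since $g$ and $g^*$ have the same law, $\mu'$ is a probability measure with
$$\norm{d\mu'/d\nu}_{L^q(\nu)}\le\norm{k}_{L^q},\qquad\int g\,d\mu'=\int_0^1g^*k\,dv=\ee g^*(V).$$
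Thus $\mu'\in\mathcal K$, and the three steps together give $L(\mu';f,g)\le2$.
\end{proof}

It remains to verify \eqref{eq:growth}. Under Talagrand's inequality we use a localized form of Marton's argument \cite{Mar}, in which the radius depends only on the ratio of the two masses.

\begin{lemma}\label{lem:marton}
Suppose $\CT(\nu)\le\sigma^2$, where $\sigma>0$. Let $K>1$, $u>0$, $0<v\le1/K$ and $r\ge0$ satisfy
$$r^2\ge\frac{2K\sigma^2}{K-1}\log\frac{Kv}{u}.$$
Then $\nu(A)\ge u$ implies $\nu(A_r)\ge v$.
\end{lemma}

\begin{proof}
Suppose that $u\le\nu(A)\le\nu(A_r)<v$; in particular $r>0$. Let $Q=Kv\,\nu(\cdot\,|A)+(1-Kv)\,\nu(\cdot\,|A^c)$. Its density is at most $Kv/u$ on $A$ and at most $1$ elsewhere, so $\KL(Q\|\nu)\le Kv\log(Kv/u)$. Every coupling of $Q$ and $\nu$ gives mass at least $Kv-\nu(A_r)>(K-1)v$ to $A\times(A_r)^c$. Therefore
$$(K-1)v\,r^2<W_2(Q,\nu)^2\le2\sigma^2Kv\log(Kv/u),$$
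which contradicts the assumption on $r$.
\end{proof}

\begin{theorem}\label{thm:T}
Suppose $\CT(\nu)\le\sigma^2$, where $\sigma>0$. Then every $w>\sigma\sqrt{2(p'-q')}$ is admissible. Moreover, for every $\mu$,
\begin{equation}\label{eq:explicit}
R^{(w)}_\infty(\mu\|\nu)\le R_p(\mu\|\nu)+\log2\qquad\text{when }w=\sigma\sqrt{8/(p-1)}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $a:=R_p(\mu\|\nu)<\infty$. Choose $K>1$ and an allowed $b$ with
$$\lambda^2:=\frac{2K\sigma^2}{K-1}(p'-b)<w^2.$$
For $B\ge\log K$, put $a_1=a+B$, $t_0=B/(p'-b)$ and $\rho(t)=\lambda\sqrt t\,\mathbf 1_{\{t>t_0\}}$. Then \eqref{eq:growth} is trivial for $t\le t_0$ and follows from Lemma~\ref{lem:marton} for $t>t_0$. The integral in \eqref{eq:cost} is at most $1+\int_{t_0}^\infty e^{-(1-\lambda^2/w^2)t}\,dt$, which is at most $2$ once $B$ is large in terms of $p,q,w,\sigma$. Lemma~\ref{lem:sets} gives $R_q^{(w)}(\mu\|\nu)\le a+B+c(b,q)$. By Lemma~\ref{lem:tensor}, the same constants work for every $\nu^{\otimes n}$.

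For \eqref{eq:explicit}, take $K=2$, $b=1$, $a_1=a+\log2$ and $\rho(t)=2\sigma\sqrt{t/(p-1)}$. Since $p'-1=1/(p-1)$, Lemma~\ref{lem:marton} again gives \eqref{eq:growth}. The integral in \eqref{eq:cost} is $\int_0^\infty e^{-t/2}dt=2$.
\end{proof}

To reach the sharp budget, we need small sets to grow at the Gaussian rate with no loss in the constant. Yu \cite{Yu} proves sharp asymptotic results of this kind for perimeters under nonnegative curvature. A log-Sobolev inequality alone does not imply Gaussian isoperimetry, but the next lemma shows that for neighbourhoods of small sets the loss is only additive. Its proof is in the spirit of Herbst's argument \cite[Chapter 5]{Led}, with the exponential test function replaced by the solution of a suitable differential equation. Write $\ell(u)=\sqrt{2\log(1/u)}$.

\begin{lemma}\label{lem:lsi}
There is a universal nondecreasing function $\kappa:(0,\frac12]\to(0,4)$, with $\kappa(v)\to0$ as $v\downarrow0$, such that the following holds. If $\CLS(\nu)\le\sigma^2$, where $\sigma>0$, and $0<u\le v\le\frac12$, then
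$$\nu(A)\ge u\quad\Longrightarrow\quad\nu(A_r)\ge v\qquad\text{for all }r\ge\sigma\big(\ell(u)-\ell(v)+\kappa(v)\big).$$
\end{lemma}

\begin{proof}
By scaling we take $\sigma=1$. Suppose that $\nu(A)\ge u$ and $\nu(A_r)<v$; we bound $r$ from above. For $z\ge0$ let
$$h(z)=z\log z-z+1/v\ \ge\ 1/v-1>0.$$
The map $y\mapsto\int_0^y\sqrt{2/h(x^2)}\,dx$ is an increasing bijection of $[0,\infty)$. Its inverse $F$ is $C^1$ and satisfies
$$F(0)=0,\qquad2(F')^2=h(F^2).$$
Put $\xi=(r-\dist(\cdot,A))_+$, and for $\tau\in[0,r]$ let
$$f_\tau=F(\min\{\xi,\tau\}),\qquad Z(\tau)=\int f_\tau^2\,d\nu.$$

The function $f_\tau$ is bounded and Lipschitz. Its mollifications by compactly supported kernels lie in $C_b^\infty$, converge uniformly, and have uniformly bounded gradients. The upper limit of the norms of these gradients at $x$ is at most $F'(\min\{\xi(x),\tau\})$, and it is $0$ on the open set $(A_r)^c$, where $f_\tau$ vanishes. The log-Sobolev inequality and the reverse Fatou lemma give
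$$\Ent_\nu(f_\tau^2)\le\int_{A_r}h(f_\tau^2)\,d\nu=\int f_\tau^2\log f_\tau^2\,d\nu-Z(\tau)+\frac{\nu(A_r)}{v}.$$
The integrals of $f_\tau^2\log f_\tau^2$ cancel, leaving $Z(\tau)-Z(\tau)\log Z(\tau)<1$. Hence $Z$ never equals $1$. Since $Z$ is continuous and $Z(0)=0$, we get $Z(r)<1$. As $f_r=F(r)$ on $A$, this forces $F(r)<u^{-1/2}$, that is,
\begin{equation}\label{eq:radius}
r<\int_0^{1/u}\frac{dz}{\sqrt{2z\,h(z)}}.
\end{equation}

We split this integral at $z=1/v$. Substituting $z=x/v$, the first part equals
$$\kappa_0(v):=\int_0^1\frac{dx}{\sqrt{2x\,\big(1-x+x\log(x/v)\big)}}.$$
The inner bracket is $v\,h(x/v)\ge1-v\ge\frac12$, so the integrand is at most $x^{-1/2}$. Thus $\kappa_0\le2$. Also $\kappa_0$ is nondecreasing, and it tends to $0$ as $v\downarrow0$ by dominated convergence.

In the second part substitute $z=e^y$. We have $y-1+e^{-y}\ge y^2/(2+y)$ for $y\ge0$, because $y-2+(2+y)e^{-y}$ vanishes at $0$ and is nondecreasing. So the second part is
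$$\int_{\log(1/v)}^{\log(1/u)}\frac{dy}{\sqrt{2(y-1+e^{-y}/v)}}\le\int_{\log(1/v)}^{\log(1/u)}\frac{1+1/y}{\sqrt{2y}}\,dy\le\ell(u)-\ell(v)+\frac{2}{\ell(v)}.$$
Set $\kappa(v)=\kappa_0(v)+2/\ell(v)$, which is less than $4$. Then \eqref{eq:radius} gives $r<\ell(u)-\ell(v)+\kappa(v)$, as required.
\end{proof}

We can now prove the sharp upper bound. When the divergence is large, the same budget both raises the order and lowers the value.

\begin{theorem}\label{thm:LS}
Let $\sigma>0$, $w>\sigma\sqrt2\,\delta$ and $0<\varepsilon<s$. There is $m_0=m_0(p,q,w,\sigma,\varepsilon)\ge s$ such that, in every dimension, for every $\nu$ with $\CLS(\nu)\le\sigma^2$ and every $m\ge m_0$,
$$R_p(\mu\|\nu)\le\frac{m^2}{2\sigma^2}\quad\Longrightarrow\quad R_q^{(w)}(\mu\|\nu)\le\frac{(m-s+\varepsilon)^2}{2\sigma^2}.$$
In particular, $w$ is admissible for every such $\nu$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. Choose an allowed $b$ with $\lambda:=\sqrt{2p'}-\sqrt{2b}<w$, and let $s_0=s-\varepsilon/2$. For $m\ge s_0+2$ put $a=m^2/2$ and $a_1=(m-s_0)^2/2$, so that $e^{-a-p't}\le e^{-a_1-bt}\le\frac12$ for all $t>0$. By Lemma~\ref{lem:lsi}, condition \eqref{eq:growth} holds with
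$$\rho_m(t)=\sqrt{m^2+2p't}-\sqrt{(m-s_0)^2+2bt}+\kappa(e^{-a_1}).$$
The triangle inequality in $\R^2$ gives $0\le\rho_m(t)\le s_0+\lambda\sqrt t+4$. For fixed $t$ we have $\rho_m(t)\to s_0$ as $m\to\infty$. Since $\lambda<w$, dominated convergence yields
$$\int_0^\infty e^{\rho_m(t)^2/w^2-t}\,dt\ \longrightarrow\ e^{s_0^2/w^2}<e^{s^2/w^2}=2.$$
So for all large $m$, Lemma~\ref{lem:sets} gives
$$R_q^{(w)}(\mu\|\nu)\le\frac{(m-s_0)^2}{2}+c(b,q)\le\frac{(m-s_0+\varepsilon/2)^2}{2},$$
which is the claim. It follows that $R_q^{(w)}(\mu\|\nu)\le\max\{R_p(\mu\|\nu),m_0^2/2\}$ for every $\mu$. By Lemma~\ref{lem:tensor} this also holds for $\nu^{\otimes n}$, so $w$ is admissible.
\end{proof}

\section{The case of a small budget}

We now show that a small admissible budget forces the functional inequalities. Like Gozlan \cite{Goz}, we pass to large tensor powers. We hide a typical sample of $Q^{\otimes n}$ inside a measure of bounded R\'enyi divergence, and follow where the shift takes it. Put $\theta=q'/p'\in(0,1)$, so that $\delta=\sqrt{p'}\,(1-\sqrt\theta)$.

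\begin{lemma}\label{lem:descent}
Let $w$ be admissible for $\nu$, and let $H=\KL(Q\|\nu)<\infty$. Then there is a measure $Q'$ with
$$\KL(Q'\|\nu)\le\theta H,\qquad W_2(Q,Q')\le w\sqrt{H/p'}.$$
\end{lemma}

\begin{proof}
Let $g=dQ/d\nu$. By the law of large numbers there are $H_n>H$ with $H_n\to H$ such that the sets $G_n=\{\sum_{i=1}^n\log g(x_i)\le nH_n\}$ satisfy $Q^{\otimes n}(G_n)\to1$. For large $n$, the measure $Q_n=Q^{\otimes n}(\cdot\,|G_n)$ has density at most $2e^{nH_n}$ with respect to $\nu^{\otimes n}$. The $L^p$ norm of this density is therefore at most $2e^{nH_n/p'}$. Put
$$\varepsilon_n=e^{-nH_n/p'},\qquad\mu_n=(1-\varepsilon_n)\nu^{\otimes n}+\varepsilon_nQ_n.$$
Then $R_p(\mu_n\|\nu^{\otimes n})\le p'\log3$. By admissibility there is $\mu_n'$ with $R_q(\mu_n'\|\nu^{\otimes n})\le B_1$, where $B_1$ does not depend on $n$, together with a coupling of $\mu_n$ and $\mu_n'$ satisfying \eqref{eq:feasible}.

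Reweight this coupling by the function $dQ_n/d\mu_n\le1/\varepsilon_n$ of its first variable. We obtain a pair $(Y,Y')$ with
$$Y\sim Q_n,\qquad\law(Y')\le\mu_n'/\varepsilon_n,\qquad\ee\exp\big(\norm{Y-Y'}^2/w^2\big)\le2/\varepsilon_n.$$
Using $\KL\le R_q$ and Jensen's inequality, we get
$$\KL\big(\law(Y')\,\|\,\nu^{\otimes n}\big)\le B_1+n\theta H_n,\qquad\ee\norm{Y-Y'}^2\le w^2\big(\log2+nH_n/p'\big).$$
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(Y,Y')$. Relative entropy is convex, and it is superadditive with respect to a product measure. So the $J$th blocks satisfy
$$\KL\big(\law(Y_J')\,\|\,\nu\big)\le\theta H+o(1),\qquad\ee\norm{Y_J-Y_J'}^2\le w^2H/p'+o(1).$$
The law of $Y_J$ tends to $Q$ in total variation, because $Q^{\otimes n}(G_n)\to1$. The laws of $Y_J'$ are tight by Lemma~\ref{lem:renyi}. Pass to a subsequence along which the law of $(Y_J,Y_J')$ converges weakly, and let $Q'$ be the second marginal of the limit. Both bounds pass to the limit by lower semicontinuity.
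\end{proof}

Iterating this lemma gives Talagrand's inequality, and letting $\theta\uparrow1$ gives the log-Sobolev inequality. The second step reads that inequality as a bound on the slope of the entropy, as in \cite{OV}; a similar second-order estimate is used in \cite{GRS}.

\begin{theorem}\label{thm:main}
For every measure $\nu$ on $\R^d$ and all $1<p<q\le\infty$, the bounds \eqref{eq:main} and the limits \eqref{eq:limits} hold in $[0,\infty]$. In particular, $w_\nu(p,q)$ is finite if and only if $\CT(\nu)$ is finite.
\end{theorem}

\begin{proof}
The upper bounds in \eqref{eq:main} follow from Theorems~\ref{thm:T} and~\ref{thm:LS}. For the lower bound, let $w$ be admissible and $H=\KL(Q\|\nu)<\infty$. Applying Lemma~\ref{lem:descent} repeatedly gives measures $Q^{(i)}$ with $\KL(Q^{(i)}\|\nu)\le\theta^iH$ and
$$W_2(Q,Q^{(i)})\le w\sqrt{H/p'}\,\sum_{j\ge0}\theta^{j/2}=\frac{w}{\delta}\sqrt H.$$
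By Pinsker's inequality $Q^{(i)}\to\nu$ in total variation, so $W_2(Q,\nu)\le(w/\delta)\sqrt H$ by lower semicontinuity. Thus $\sqrt{2\CT}\le w/\delta$, which proves \eqref{eq:main}. The second limit in \eqref{eq:limits} follows, since $\sqrt{p'-q'}/\delta\to1$ as $p\downarrow1$.

For the first limit, fix $p$ and suppose that $\liminf_{q\downarrow p}w_\nu(p,q)/\delta<k<\infty$. In view of \eqref{eq:main}, it suffices to prove $2\CLS\le k^2$. Take $f\in C_b^\infty$ with $\inf f>0$ and $\int f^2d\nu=1$. Put $Q=f^2\nu$ and $\varphi=\log f^2$, and write
$$H=\int\varphi\,dQ=\Ent_\nu(f^2),\qquad I=\int\norm{\nabla\varphi}^2dQ=4\int\norm{\nabla f}^2d\nu.$$
Let $M<\infty$ bound the operator norm of the Hessian of $\varphi$.

Along some sequence $q\downarrow p$ the budget $w=k\delta$ is admissible. For each such $q$, Lemma~\ref{lem:descent} provides $Q'$ with $\KL(Q'\|\nu)\le\theta H$ and $W_2(Q,Q')\le W:=k(1-\sqrt\theta)\sqrt H$. Since $\int e^\varphi d\nu=1$, the Gibbs variational principle gives $\KL(Q'\|\nu)\ge\int\varphi\,dQ'$. Taylor's formula along an optimal coupling and Cauchy--Schwarz then yield
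$$\theta H\ge\int\varphi\,dQ'\ge H-\sqrt I\,W-\frac M2W^2.$$
Rearranging and dividing by $1-\sqrt\theta$, we obtain
$$(1+\sqrt\theta)H\le k\sqrt{IH}+\frac M2k^2(1-\sqrt\theta)H.$$
As $q\downarrow p$ we have $\theta\uparrow1$, so $H\le k^2I/4$. That is, $\Ent_\nu(f^2)\le k^2\int\norm{\nabla f}^2d\nu$. For general $f\in C_b^\infty$, apply this to the normalization of $\sqrt{f^2+\eta}$ and let $\eta\downarrow0$.
\end{proof}

\section{The Gaussian case}

For $\nu=N(0,\sigma^2I_d)$, Theorem~\ref{thm:main} and Lemma~\ref{lem:tensor} give $w_\nu(p,q)=\sigma\sqrt2\,\delta$. We finish by showing that this threshold is already visible in dimension one, and that the critical budget itself does not suffice. This differs from Nelson's theorem, where the critical time does suffice. Define
$$S(m)=\sup\Big\{R_q^{(w)}(\mu\|\nu):R_p(\mu\|\nu)\le\frac{m^2}{2\sigma^2}\Big\}.$$

\begin{theorem}\label{thm:gauss}
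Let $\nu=N(0,\sigma^2I_d)$ and $1<p<q\le\infty$. If $w\le\sigma\sqrt2\,\delta$, then $S(m)=\infty$ for every $m>0$. If $w>\sigma\sqrt2\,\delta$, then $S(m)$ is finite for every $m$, and
$$S(m)=\frac{(m-s+o(1))^2}{2\sigma^2}\qquad\text{as }m\to\infty,\text{ uniformly in }d.$$
\end{theorem}

\begin{proof}
Take $\sigma=1$ and write $\overline\Phi(y)=\nu(x_1\ge y)$. Recall that $\overline\Phi(y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$ as $y\to\infty$.

Suppose first that $w>\sqrt2\,\delta$. Finiteness and the upper bound follow from Theorem~\ref{thm:LS}. For the lower bound we use the argument of \cite[Section 2]{Agg}. Define $y_m$ by $\overline\Phi(y_m)=e^{-m^2/2}$, so that $y_m=m-o(1)$. The measure $\mu=\nu(\cdot\,|\,x_1\ge y_m)$ has $R_p(\mu\|\nu)=m^2/2$. By Jensen's inequality, \eqref{eq:feasible} implies $\ee\norm{X-X'}\le s$. So every $\mu'$ with $W_\psi(\mu,\mu')\le w$ has $\int x_1\,d\mu'\ge y_m-s$. When $y_m\ge s$, the Gibbs principle with the test function $(y_m-s)x_1$ gives
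$$R_q(\mu'\|\nu)\ge\KL(\mu'\|\nu)\ge\frac{(y_m-s)^2}{2}.$$

For the remaining assertion it is enough, by monotonicity in $w$, to treat $w=\sqrt2\,\delta$. We claim that for some $\beta>0$,
\begin{equation}\label{eq:tail}
R_q^{(w)}(\mu\|\nu)<\infty\quad\Longrightarrow\quad\mu(x_1\ge y)=O\big(y^{-\beta}\,\overline\Phi(y)^{1/p'}\big)\quad\text{as }y\to\infty.
\end{equation}
Indeed, choose $\mu'$ with $R_q(\mu'\|\nu)<\infty$ and a coupling satisfying \eqref{eq:feasible}. For large $t$ put $\eta_t=w\log t/(p't)$. Since $\sqrt{2p'}=\sqrt{2q'}+w$,
$$\mu\big(x_1\ge\sqrt{2p'}\,t\big)\le\mu'\big(x_1\ge\sqrt{2q'}\,t-\eta_t\big)+\pp\big(\norm{X-X'}\ge wt+\eta_t\big).$$
By Markov's inequality the last term is at most $2e^{-t^2}t^{-2/p'}$. By \eqref{eq:holder} the other term on the right is $O(e^{-t^2}t^{-\gamma})$, where
$$\gamma=\frac1{q'}-\frac{2\delta}{p'\sqrt{q'}}=\frac1{p'}+\frac{\delta^2}{p'q'}.$$
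On the other hand, $\overline\Phi(\sqrt{2p'}\,t)^{1/p'}$ is of order $e^{-t^2}t^{-1/p'}$. This proves \eqref{eq:tail} with $\beta=\min\{1/p',\delta^2/(p'q')\}$.

Now let
$$g(x)=c\sum_{k\ge1}k^{-2}\,\overline\Phi(2^k)^{-1/p}\,\mathbf 1_{\{x_1\ge2^k\}},$$
with $c>0$ chosen so that $\int g\,d\nu=1$. The series converges in $L^p(\nu)$. Hence $\mu=(1-\varepsilon)\nu+\varepsilon g\nu$ has $R_p(\mu\|\nu)\le m^2/2$ for small $\varepsilon>0$. But
$$\mu(x_1\ge2^k)\ge\varepsilon c\,k^{-2}\,\overline\Phi(2^k)^{1/p'}\qquad\text{for all }k,$$
so the conclusion of \eqref{eq:tail} fails. Therefore $R_q^{(w)}(\mu\|\nu)=\infty$.
\end{proof}

\end{document}
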